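\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\dn}{\mathbf{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\T}{\mathrm{T}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}
\title{A Short Proof of Nonovershooting Finite-Time Stabilization of the
Integrator Chain by Homogeneous Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A theorem of Polyakov and Krstic turns a linear nonovershooting feedback for
a chain of integrators into a bounded homogeneous feedback. The new feedback
keeps a cone of safe states invariant and brings a ball of initial states to
zero within an assigned time. We give a short, self-contained proof of the
whole theorem, with one misprinted exponent corrected. The homogeneous
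feedback is the linear one with a state-dependent repeated pole, and moving
this pole to the left preserves safety. The required matrix inequalities are
solved by the inverse of a classical Gramian. This also closes a gap in the
arXiv version of the original proof, whose diagonal construction has no
solution for seven or more integrators.
\end{abstract}

\section{Introduction}

A stabilizer is called nonovershooting when the output reaches its setpoint
from one side. Krstic and Bement \cite{KB} obtained such stabilizers for
strict-feedback systems by backstepping to a chain of nonnegative variables.
The same chain underlies exponential control barrier functions \cite{NS}, and
a version with time-varying gains yields safety over a prescribed time
interval \cite{Abel}.

\subsection{The homogeneous nonovershooting stabilizer}

Polyakov and Krstic \cite[Theorem 1]{PK} showed that, for the integrator
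chain, a bounded time-invariant feedback can combine the absence of overshoot
with convergence in finite time. Their theorem has three parts: a system of
linear matrix inequalities (LMIs) is feasible, each solution defines a
finite-time stabilizer, and this stabilizer keeps a homogeneous cone
invariant.

Their proof transforms both the closed-loop matrix and the generator of the
dilation to barrier coordinates. It uses a lemma with five matrix identities,
a three-part corollary of that lemma, and an induction with Schur complements.
The design was extended to multi-input plants in \cite{PKcones}. The shortest
treatment of the invariant cone that we know is due to Li, Polyakov, Wang and
Zheng \cite[Theorem 3]{Li}, who work in a multi-agent setting. It retains both
matrix transformations, compares the linear and homogeneous cones through a
second differential equation, and takes a solution of the LMIs as a
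hypothesis.

\subsection{Contributions and organization}

We prove all three parts of \cite[Theorem 1]{PK}, for every order $n$, every
repeated pole $-\lambda<0$ and every solution of the LMIs. One misprint in the
definition of the decay rate has to be corrected. Two observations shorten the
argument.
\begin{enumerate}
\item The homogeneous feedback and its cone are the linear feedback and its
cone, with $\lambda$ replaced by a gain $\mu(x)$ that grows along
trajectories. Invariance then follows by differentiating $(A+\mu I)^k$, and
the comparison of cones is the binomial theorem. The dilation generator is
never transformed.
\item The inverse of an exponentially weighted controllability Gramian solves
the LMIs. This is checked by integrating two derivatives. It replaces the
induction in \cite{PK}, which cannot succeed for $n\geq7$.
\end{enumerate}

The tools themselves are known. The Gramian comes from Korobov's
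controllability function method \cite{Korobov}; see also \cite{CV}. Its
pole-shifting and monotonicity properties are familiar from the parametric
Lyapunov equation \cite{ZDL,Zhou}. We rederive what we need and observe that
it settles the first part of the theorem. The settling-time estimate is the
usual implicit Lyapunov function computation \cite{Korobov,PEP}. The idea of
proving invariance through a positive system is taken from \cite{KB,PK}. The
safety filter theorems of \cite{PK} are separate results and are not treated
here.

Sections \ref{sec:problem} and \ref{sec:hom} fix the problem and the
definitions. Section \ref{sec:main} contains the theorem and its proof,
Section \ref{sec:ex} works out the case $n=2$, and Section \ref{sec:con}
concludes. The Appendix explains the two corrections to \cite{PK} and is not
used in the proof.

\subsection{Notation}
\begin{itemize}
\item $e_1,\ldots,e_n$ is the standard basis of $\R^n$, and $I$ is the
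identity matrix.
\item $\Sigma_-=\{x\in\R^n: e_1^{\T}x\leq0\}$ is the safe set.
\item $\succ$ and $\prec$ denote the definiteness order on symmetric matrices,
and $\lambda_{\max}$ is the largest eigenvalue.
\item $\binom{k}{j}=0$ for $j>k$.
\end{itemize}

\section{Problem statement}\label{sec:problem}

The plant is
\begin{equation}\label{eq:sys}
\dot x=Ax+Bu,\quad A=\sum_{i=1}^{n-1}e_ie_{i+1}^{\T},\quad B=e_n,
\end{equation}
with $x(0)=x_0\in\R^n$. For $e_1^{\T}x_0<0$ and $T>0$, we look for a feedback
with three properties:
\begin{itemize}
\item[1)] it is bounded, and continuous away from the origin;
\item[2)] it makes the origin globally uniformly finite-time
stable,\footnote{That is, the origin is Lyapunov stable, and every solution
vanishes after a time that is a locally bounded function of its initial
state.} and the solution from $x_0$ vanishes for $t\geq T$;
\item[3)] the solution from $x_0$ never leaves $\Sigma_-$.
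\end{itemize}
Solutions are taken in the sense of Filippov \cite{Filippov}. They are
classical wherever the feedback is continuous.

\section{Preliminaries: Homogeneous norm}\label{sec:hom}

We use the dilation
\[
\dn(s)=e^{sG},\qquad G=\mathrm{diag}\{n,n-1,\ldots,1\}.
\]
Let $\|x\|^2=x^{\T}Sx$, where $S\succ0$ and $SG+GS\succ0$. For $x\neq\zero$,
\[
\tfrac{d}{ds}\|\dn(s)x\|^2=(\dn(s)x)^{\T}(SG+GS)\,\dn(s)x>0,
\]
and $\|\dn(s)x\|$ runs from $0$ to $\infty$ as $s$ runs over $\R$. Hence
exactly one number $\|x\|_{\dn}>0$ satisfies
\[
\|\dn(-\ln\|x\|_{\dn})x\|=1 .
\]
With $\|\zero\|_{\dn}=0$, this is the canonical homogeneous norm induced by
$\|\cdot\|$ \cite{Book}. It is smooth away from the origin by the implicit
function theorem. For $c>0$,
\begin{equation}\label{eq:level}
\|x\|_{\dn}\leq c\quad\Leftrightarrow\quad\|\dn(-\ln c)x\|\leq1 .
\end{equation}
Thus its sublevel sets are solid ellipsoids centered at the origin, and they
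shrink to the origin as $c\to0$. In particular, $\|\cdot\|_{\dn}$ is
continuous on $\R^n$.

\section{Finite-time stabilization without overshoot}\label{sec:main}

We first let the gain of the linear controller increase with time. We then
show that the homogeneous controller is of this form.

\subsection{Linear control with a growing gain}

For $\mu>0$ and $i=1,\ldots,n+1$, put
\[
h_i(\mu)=-e_1^{\T}(A+\mu I)^{i-1}.
\]
The entries of these rows are
\begin{equation}\label{eq:entries}
h_i(\mu)e_j=-\tbinom{i-1}{j-1}\mu^{i-j},\qquad j=1,\ldots,n.
\end{equation}
The linear feedback gain and its cone \cite{KB,PK} are
\begin{align*}
K(\mu)&=h_{n+1}(\mu),\\
\Omega(\mu)&=\{x: h_i(\mu)x\geq0,\ i=1,\ldots,n\}.
\end{align*}
Since $h_1=-e_1^{\T}$, every $\Omega(\mu)$ lies in $\Sigma_-$.

\begin{lemma}\label{lem:gain}
\textup{(a)} If $0<\lambda\leq\mu$, then $\Omega(\lambda)\subset\Omega(\mu)$.

\textup{(b)} Let $\mu:[0,t_1]\to(0,\infty)$ be $C^1$ and nondecreasing, and
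let $x$ solve \eqref{eq:sys} with $u=K(\mu(t))x$. If $x(0)\in\Omega(\mu(0))$,
then $x(t)\in\Omega(\mu(t))$ on $[0,t_1]$.
\end{lemma}

\begin{proof}
(a) The binomial expansion of $((A+\lambda I)+(\mu-\lambda)I)^{i-1}$ writes
$h_i(\mu)$ as a nonnegative combination of
$h_1(\lambda),\ldots,h_i(\lambda)$.

(b) Put $\psi_i(t)=h_i(\mu(t))x(t)$ for $1\leq i\leq n$, and
$\psi_0=\psi_{n+1}=0$. By definition,
\[
h_iA=h_{i+1}-\mu h_i,\qquad \partial_\mu h_i=(i-1)h_{i-1}.
\]
Also $h_iB=0$ for $i<n$, while $h_nBu=-u=-h_{n+1}x$. Therefore, for
$i=1,\ldots,n$,
\[
\dot\psi_i+\mu\psi_i=\psi_{i+1}+(i-1)\dot\mu\,\psi_{i-1}.
\]
So $\chi=e^{\int_0^t\mu}(\psi_1,\ldots,\psi_n)^{\T}$ solves
$\dot\chi=N(t)\chi$, where $N$ is continuous with nonnegative entries. As
$\chi(0)$ is nonnegative, so are all Picard iterates and their limit $\chi$.
\end{proof}

\subsection{From the linear to the homogeneous controller}

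The following is \cite[Theorem 1]{PK}, with the first exponent in
\eqref{eq:rho} corrected as explained in the Appendix.

\begin{theorem}\label{thm:main}
Let $n\geq1$, $\lambda>0$ and $K=K(\lambda)$.
\begin{itemize}
\item There is a symmetric matrix $P\succ0$ such that
\begin{equation}\label{eq:LMI}
\begin{aligned}
Z&:=P(A+BK)+(A+BK)^{\T}P\prec0,\\
Q&:=PG+GP\succ0 .
\end{aligned}
\end{equation}

\item Take any such $P$, any $T,r>0$ and any
$\tilde s\geq\ln\max\{1/(\rho T),1\}$, where
\begin{equation}\label{eq:rho}
\rho=-\lambda_{\max}\bigl(Q^{-1/2}ZQ^{-1/2}\bigr)>0 .
\end{equation}
Let $\|\cdot\|_{\dn}$ be induced by
$\|x\|^2=x^{\T}\dn(\tilde s)P\dn(\tilde s)x$. Then the feedback
\begin{equation}\label{eq:uh}
u_{\rm h}(x)=K\dn(\tilde s)\dn(-\ln\|x/r\|_{\dn})x,\quad x\neq\zero,
\end{equation}
is bounded and smooth on $\R^n\setminus\{\zero\}$, and it makes \eqref{eq:sys}
globally uniformly finite-time stable. If $\|x_0\|\leq r$, then $x(t)=\zero$
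for all $t\geq T$.

\item Let $\Omega_r$ be the homogeneous cone formed by the origin and all
$x\neq\zero$ with
\[
h_i(\lambda)\dn(\tilde s)\dn(-\ln\|x/r\|_{\dn})x\geq0,\quad i=1,\ldots,n.
\]
Then $\Omega_r$ is positively invariant for \eqref{eq:sys}, \eqref{eq:uh}, and
\[
\Omega(\lambda)\cap\{x:\|x/r\|_{\dn}\leq e^{\tilde s}\}
\subset\Omega_r\subset\Sigma_- .
\]
\end{itemize}
\end{theorem}

\begin{proof}
1) Define
\[
b(t)=e^{-At}B,\quad F(t)=e^{-\lambda t}bb^{\T},\quad
W=\int_0^\infty F\,dt .
\]
The entries $b_i=(-t)^{n-i}/(n-i)!$ are linearly independent monomials, so
$W\succ0$. From $\dot b=-Ab$ and $t\dot b=(G-I)b$ we get
\begin{align*}
\tfrac{d}{dt}F&=-\lambda F-AF-FA^{\T},\\
\tfrac{d}{dt}(tF)&=GF+FG-(1+\lambda t)F .
\end{align*}
Integration over $[0,\infty)$ gives
\begin{align}
AW+WA^{\T}&=BB^{\T}-\lambda W,\label{eq:W1}\\
GW+WG&=\int_0^\infty(1+\lambda t)F\,dt\succ0 .\label{eq:W2}
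\end{align}
Take $P=W^{-1}$. By \eqref{eq:W2}, $Q=P(GW+WG)P\succ0$. By \eqref{eq:W1}, the
matrix
\[
A-BB^{\T}P+\lambda I=-WA^{\T}W^{-1}
\]
is nilpotent. So the companion matrix $A-BB^{\T}P$ has characteristic
polynomial $(s+\lambda)^n$, and its last row $-B^{\T}P$ has the entries
$-\binom{n}{j-1}\lambda^{n+1-j}$. By \eqref{eq:entries}, $-B^{\T}P=K$. Using
\eqref{eq:W1} again,
\[
Z=P(AW+WA^{\T}-2BB^{\T})P=-\lambda P-K^{\T}K\prec0 .
\]

2) Now let $P\succ0$ be any solution of \eqref{eq:LMI}. Section \ref{sec:hom}
applies to $S=\dn(\tilde s)P\dn(\tilde s)$, because $\dn(\tilde s)$ commutes
with $G$. Put
\[
\theta(x)=e^{-\tilde s}\|x/r\|_{\dn},\qquad
y=\dn(-\ln\theta)x\quad(x\neq\zero).
\]
The definitions of the norm and the feedback become
\[
y^{\T}Py=r^2,\qquad u_{\rm h}=Ky .
\]
Hence $u_{\rm h}$ is bounded, and smooth away from the origin. It is also odd,
so $x\equiv\zero$ is a Filippov solution.

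While $x(t)\neq\zero$, differentiating $y_i=\theta^{i-1-n}x_i$ gives
\[
\theta\dot y=(A+BK)y-\dot\theta\,Gy .
\]
Multiply on the left by $2y^{\T}P$. The left side vanishes because $y^{\T}Py$
is constant, and so
\begin{equation}\label{eq:decay}
\dot\theta=\frac{y^{\T}Zy}{y^{\T}Qy}\leq-\rho .
\end{equation}
The continuous function $\theta(x(t))$ decreases wherever it is positive, so
it cannot leave zero. Consequently
\[
\theta(x(t))\leq\max\{\theta(x_0)-\rho t,\,0\}.
\]
Together with \eqref{eq:level}, this shows that solutions exist for all
$t\geq0$ and that the origin is globally uniformly finite-time stable. If
$\|x_0\|\leq r$, then $\theta(x_0)\leq e^{-\tilde s}\leq\rho T$, so
$x(t)=\zero$ for $t\geq T$.

3) For $x\neq\zero$ put $\mu(x)=\lambda/\theta(x)$. Substituting
$y_j=\theta^{j-1-n}x_j$ and using \eqref{eq:entries}, we find
\[
h_i(\lambda)y=\theta^{i-1-n}h_i(\mu)x,\qquad i=1,\ldots,n+1 .
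\]
The cases $i=n+1$ and $i\leq n$ say, respectively, that
\[
u_{\rm h}(x)=K(\mu(x))x,\qquad
x\in\Omega_r\ \Leftrightarrow\ x\in\Omega(\mu(x)).
\]
In particular $\Omega_r\subset\Sigma_-$. By \eqref{eq:decay}, $\mu(x(t))$ is
$C^1$ and increasing while $x(t)\neq\zero$. Lemma \ref{lem:gain}(b) therefore
keeps a solution that starts in $\Omega_r$ inside $\Omega_r$ until it reaches
$\zero\in\Omega_r$, where it stays. Finally,
$0<\|x/r\|_{\dn}\leq e^{\tilde s}$ means $\mu(x)\geq\lambda$, so the remaining
inclusion is Lemma \ref{lem:gain}(a).
\end{proof}

\begin{corollary}[Assigned settling time]
For every $x_0$ with $e_1^{\T}x_0<0$ and every $T>0$, the feedback
\eqref{eq:uh}, with parameters depending on $x_0$ and $T$, has properties
1)--3) of Section \ref{sec:problem}.
\end{corollary}

\begin{proof}
Each $h_i(\lambda)x_0$ is a polynomial in $\lambda$ with leading coefficient
$-e_1^{\T}x_0>0$. So $x_0\in\Omega(\lambda)$ for large $\lambda$. Choose $P$
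and $\tilde s$ as in Theorem \ref{thm:main} and take $r=\|x_0\|$. Then
$\|x_0/r\|_{\dn}=1\leq e^{\tilde s}$, so $x_0\in\Omega_r$, and the theorem
gives all three properties.
\end{proof}

\begin{remark}
The equation $y^{\T}Py=r^2$ determines $\theta(x)$ without reference to
$\tilde s$. Thus neither $u_{\rm h}$ nor $\Omega_r$ depends on $\tilde s$.
This parameter only selects the ball $\|x_0\|\leq r$ on which the settling
time is guaranteed to be at most $T$.
\end{remark}

\section{Example: Double integrator}\label{sec:ex}

For $n=2$ we have $b=(-t,\,1)^{\T}$, and part 1) of the proof gives
\[
W=\begin{pmatrix}2\lambda^{-3}&-\lambda^{-2}\\
-\lambda^{-2}&\lambda^{-1}\end{pmatrix},\qquad
P=\begin{pmatrix}\lambda^3&\lambda^2\\ \lambda^2&2\lambda\end{pmatrix}.
\]
The last row of $P$ is $-K$, and
\[
Z=-\begin{pmatrix}2\lambda^4&3\lambda^3\\3\lambda^3&6\lambda^2\end{pmatrix},
\qquad
Q=\begin{pmatrix}4\lambda^3&3\lambda^2\\3\lambda^2&4\lambda\end{pmatrix}.
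\]
The equation $\det(Z+\rho Q)=0$ reduces to
$7\rho^2-14\lambda\rho+3\lambda^2=0$, whose smaller root is
$\rho=(1-2/\sqrt7)\lambda$. For $x\neq\zero$, the gain $\mu(x)$ is the unique
positive root of
\[
\mu^4x_1^2+2\mu^3x_1x_2+2\mu^2x_2^2=\lambda r^2 .
\]
The feedback is $u_{\rm h}=-\mu^2x_1-2\mu x_2$, and the invariant cone is
given by $x_1\leq0$ and $x_2+\mu x_1\leq0$.

\section{Conclusions}\label{sec:con}

The homogeneous stabilizer of \cite{PK} places all $n$ poles of the integrator
chain at $-\lambda/\theta(x)$, where $\theta$ is its Lyapunov function. The
single inequality $\dot\theta\leq-\rho$ gives both the settling time and,
through Lemma \ref{lem:gain}, the invariance of the safe cone. A weighted
Gramian supplies such a Lyapunov function in every dimension.

\section{Appendix}

Both comments concern the arXiv text of \cite{PK}. We have not compared it
with the journal version.

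\subsection{The exponent in the decay rate}

The statement in \cite{PK} has $Q^{1/2}ZQ^{-1/2}$ in \eqref{eq:rho}, although
the double integrator example there has the exponent $-1/2$ on both sides. The
printed matrix is similar to $Z$, so it would give $\rho=-\lambda_{\max}(Z)$.
Take $\tilde s=0$ and replace $(P,r)$ by $(cP,\sqrt c\,r)$ with $c>0$. The
feedback and the ball $\|x_0\|\leq r$ do not change, but this $\rho$ is
multiplied by $c$. One fixed nonzero trajectory would then settle in an
arbitrarily short time. The correction is therefore necessary.

\subsection{The diagonal construction}

In \cite{PK} a solution of \eqref{eq:LMI} is sought in the form
$P=H^{\T}\tilde PH$. Here $H$ has the rows
$h_1(\lambda),\ldots,h_n(\lambda)$ and
$\tilde P=\mathrm{diag}\{p_1,\ldots,p_n\}\succ0$. As computed there, the LMIs
become
\[
\tilde P(\lambda I-A)+(\lambda I-A)^{\T}\tilde P\succ0,\quad
\tilde PM+M^{\T}\tilde P\succ0,
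\]
with $M=HGH^{-1}=G+\lambda(nI-G)A^{\T}$. For $n\geq2$, the lower right
$2\times2$ blocks of these two matrices are
\[
\left(\begin{smallmatrix}2\lambda p_{n-1}&-p_{n-1}\\
-p_{n-1}&2\lambda p_n\end{smallmatrix}\right),\qquad
\left(\begin{smallmatrix}4p_{n-1}&(n-1)\lambda p_n\\
(n-1)\lambda p_n&2p_n\end{smallmatrix}\right).
\]
In \cite{PK} the off-diagonal entry of the first block appears as $-p_n$, and
$p_{n-1}$ is then taken large. With the correct entry, positivity of the two
determinants requires
\[
\frac{(n-1)^2}{8}<\frac{p_{n-1}}{\lambda^2p_n}<4,
\]
which is impossible for $n\geq7$. Theorem \ref{thm:main} shows that the LMIs
are nevertheless feasible. The safety filter theorems of \cite{PK} assume the
diagonal form, so they do not automatically carry over to $P=W^{-1}$.

\end{document}
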